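# A short stability proof for robust predictive control barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the robust predictive control barrier function (PCBF) of Didier and Zeilinger renders its zero level set robustly asymptotically stable. Multiplying the shifted slack variables by a constant below one reduces the closed-loop analysis to a single scalar inequality. As in the nominal theorem on which the original proof rests, the terminal barrier function must be continuous on the state space and the terminal weight must be large enough. We express the latter as an explicit terminal inequality. The original statement has no condition on the weight, and a scalar example shows that it is false without one. For monotone slack norms, the same argument covers the multiobjective PCBF scheme.

## 1 Introduction

A predictive controller with soft state constraints returns an input even when the constraints cannot be met, but softening alone does not bring the system back to safety. Predictive control barrier functions (PCBFs) [2] supply this guarantee by using the least total slack along a prediction as a Lyapunov function. Didier and Zeilinger [1] extend the method to persistent, bounded disturbances. Their main result, [1, Theorem 1], asserts recursive feasibility and robust asymptotic stability of the set on which no slack is needed.

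The proof in [1] measures the decrease of the PCBF by an expression in the optimal slacks. It needs this expression to be positive outside the safe set and continuous in the state. Both facts, along with the compactness of the level sets, are imported from the main theorem of the nominal theory, [2, Theorem III.6]. Convergence is then obtained by contradiction.

*Contributions.* We prove the result without the nominal theory and without any regularity of optimisers. The constraint tightening leaves room to multiply all shifted slacks by a fixed factor $1-\mu$. A prediction then enters the analysis only through its cost and its last state. Minimising over the last state gives
$$h(x_{k+1})\le h(x_k)-\sigma(h(x_k)),$$
where $\sigma$ is an explicit, nondecreasing, positive definite scalar function. Invariance, stability and uniform convergence follow directly. For monotone slack norms, and with misprints in the warmstart corrected, the same estimate yields the multiobjective result [1, Theorem 2].

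The statement in [1] needs one amendment. The theorem it invokes from [2] requires a terminal barrier function that is continuous on $\mathbb R^n$ and a sufficiently large terminal weight, and [1] does not repeat these requirements. We keep the first and make the second precise in Assumption 4. That assumption holds for all large weights if the terminal safe set lies in the interior of the tightened constraints. Section 6 gives a system for which the conclusion holds exactly when Assumption 4 does. It also gives one, without the interior condition, for which the conclusion fails at every weight.

*Related work.* The increasing tightening and the terminal barrier function are due to Wabersich and Zeilinger [2]. Both algorithms studied here are from [1] and use the tube construction of [3]. Shifting a prediction under a terminal cost inequality is the standard argument of predictive control [4], and its use for non-optimal predictions goes back to [5]. A comparison-function decrease for the nominal PCBF is derived in [6], but as a consequence of [2, Theorem III.6]. The distributed extension [7] also refers to [2] for its proof, while [8] treats a modified optimisation problem. What we add is the scaled candidate and the direct formula for $\sigma$, which together replace the appeal to [2].

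*Notation.* Vector inequalities and $[a]_+:=\max(0,a)$ are componentwise. We write $\|x\|_{\mathcal A}:=\inf_{y\in\mathcal A}\|x-y\|$ and $\mathcal A\ominus\mathcal B:=\{a\mid a+\mathcal B\subseteq\mathcal A\}$. The norm on the slacks is arbitrary unless stated otherwise. We use one elementary fact, which follows from uniform continuity on compact sets:

**(C)** If $g$ is continuous on $\mathbb R^n\times\mathcal K$ and $\mathcal K$ is non-empty and compact, then $\min_{y\in\mathcal K}g(\cdot,y)$ and $\max_{y\in\mathcal K}g(\cdot,y)$ are continuous.

## 2 Preliminaries and Problem Statement

The system is
$$x_{k+1}=f(x_k,u_k,w_k),\qquad u_k\in\mathcal U\subset\mathbb R^m,\quad w_k\in\mathcal W\subset\mathbb R^n. \tag{1}$$
Given $c_x:\mathbb R^n\to\mathbb R^{n_x}$, let $\mathcal X(\xi):=\{x\mid c_x(x)\le\xi\}$. The state constraint set is $\mathcal X:=\mathcal X(0)$.

**Assumption 1.** The functions $f$ and $c_x$ are continuous. The sets $\mathcal U$, $\mathcal W$ and $\mathcal X(\xi)$, $\xi\ge0$, are compact, and $0\in\operatorname{int}\mathcal W$.

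**Assumption 2.** There are a non-empty compact set $\mathcal E\subset\mathbb R^n$ and a continuous map $\kappa:\mathbb R^n\to\mathbb R^m$ such that
$$x-z\in\mathcal E\ \Rightarrow\ f(x,v+\kappa(x-z),w)-f(z,v,0)\in\mathcal E$$
for all $w\in\mathcal W$ and $v\in\mathcal V:=\mathcal U\ominus\kappa(\mathcal E)$.

The set $\mathcal V$ is compact, being an intersection of translates of $\mathcal U$. We aim for the following property, which is that of [1] with convergence made uniform.

**Definition 1.** A set $\mathcal S\subseteq\mathcal D$ is *robustly asymptotically stable within* $\mathcal D$ if all closed-loop trajectories starting in $\mathcal D$ remain there, and for each $\epsilon>0$ there are $\delta>0$ and $K$ such that every such trajectory satisfies

1. $\|x_k\|_{\mathcal S}<\epsilon$ for all $k\ge0$, provided that $\|x_0\|_{\mathcal S}<\delta$;
2. $\|x_k\|_{\mathcal S}<\epsilon$ for all $k\ge K$.

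Trajectories range over all disturbance sequences and all solutions that the optimiser may return.

## 3 Preliminaries on the Terminal Barrier Function

Fix a horizon $N\ge1$, tightenings $0=\Delta_0<\dots<\Delta_{N-1}$ and constants $\alpha_f,\gamma_f>0$. Set $\overline{\mathcal X}_i(\xi):=\mathcal X(\xi-\Delta_i\mathbf 1)$. The componentwise maximum $c_{\mathcal E}(z):=\max_{e\in\mathcal E}c_x(z+e)$ is continuous by (C), and
$$z\in\overline{\mathcal X}_i(\xi)\ominus\mathcal E\iff c_{\mathcal E}(z)+\Delta_i\mathbf 1\le\xi .$$

**Assumption 3.** The function $h_f:\mathbb R^n\to\mathbb R$ is continuous. The sets $\mathcal S_f:=\{h_f\le0\}$ and $\mathcal D_f:=\{h_f\le\gamma_f\}$ are non-empty and compact, and $\mathcal S_f\subseteq\overline{\mathcal X}_{N-1}(0)\ominus\mathcal E$. There is a continuous $\Delta h_f:\mathcal D_f\to\mathbb R$, positive outside $\mathcal S_f$, such that each $z\in\mathcal D_f$ admits $v\in\mathcal V$ with
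$$h_f(f(z,v,0))\le\begin{cases}h_f(z)-\Delta h_f(z),&z\notin\mathcal S_f,\\ 0,&z\in\mathcal S_f.\end{cases} \tag{2}$$

Assumptions 1–3 are the hypotheses of [1, Theorem 1], with $h_f$ continuous on $\mathbb R^n$ as in [2]. The infima over $v$ used there are attained because $\mathcal V$ is compact.

For $\pi:\mathcal D_f\to\mathcal V$, write $f_\pi(z):=f(z,\pi(z),0)$. We call $\pi$ a *terminal law* if $v=\pi(z)$ satisfies (2) and $h_f\circ f_\pi$ is continuous. By (C), any pointwise minimiser of $h_f(f(z,\cdot,0))$ over $\mathcal V$ is a terminal law, even if it is discontinuous. Given a terminal law, define
$$V_f:=\alpha_f[h_f]_+,\qquad \nu:=[c_{\mathcal E}+\Delta_{N-1}\mathbf 1]_+,$$
$$d(z):=V_f(z)-V_f(f_\pi(z))-\|\nu(z)\|. \tag{3}$$
The function $d$ is continuous on $\mathcal D_f$. It vanishes on $\mathcal S_f$, where all three terms are zero.

**Assumption 4.** For some terminal law $\pi$, the weight $\alpha_f$ is large enough that $d>0$ on $\mathcal D_f\setminus\mathcal S_f$.

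This is the strict form of the usual terminal cost inequality [4]. It corresponds to positivity of the terminal bracket in the decrease displayed in the proof of [1, Theorem 1].

**Proposition 1.** *Let Assumptions 1–3 hold and let $\pi$ be any terminal law. Assumption 4 holds for all sufficiently large $\alpha_f$ in each of the following cases:*

*(a) $\mathcal S_f$ lies in the interior $\mathcal O$ of $\overline{\mathcal X}_{N-1}(0)\ominus\mathcal E$;*

*(b) $h_f(z)=z^\top Pz-1$ with $P\succ0$, the function $c_x$ is locally Lipschitz, and $\Delta h_f\ge\eta h_f$ on $\mathcal D_f\setminus\mathcal S_f$ for some $\eta>0$.*

*Proof.* On $\mathcal D_f\setminus\mathcal S_f$, (2) gives $d\ge\alpha_f q-\|\nu\|$ with $q:=\min(h_f,\Delta h_f)>0$. It suffices to bound $\|\nu\|/q$ there.

In case (a), the ratio vanishes in $\mathcal O$ and is continuous on the compact set $\mathcal D_f\setminus\mathcal O$.

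In case (b), $\nu$ is Lipschitz on $\mathcal D_f$ and vanishes at $z/\sqrt{1+h_f(z)}\in\mathcal S_f$. This point is within $\|z\|h_f(z)/2$ of $z$. Hence $\|\nu\|\le Lh_f$ for some $L$, while $q\ge\min(1,\eta)h_f$. ∎

## 4 Stability of the Robust Predictive Control Barrier Function

A *plan at $x$* is a triple of sequences $(\boldsymbol z,\boldsymbol v,\boldsymbol\xi)$ such that, for $i=0,\dots,N-1$,
$$x-z_0\in\mathcal E,\qquad z_{i+1}=f(z_i,v_i,0),\qquad v_i\in\mathcal V, \tag{4a}$$
$$\xi_i\ge[c_{\mathcal E}(z_i)+\Delta_i\mathbf 1]_+,\qquad \xi_N\ge[h_f(z_N)]_+. \tag{4b}$$
Its *input* is $v_0+\kappa(x-z_0)$, which lies in $\mathcal U$. Its *cost* is
$$\tilde h(\boldsymbol\xi):=\alpha_f\xi_N+\sum_{i=0}^{N-1}\|\xi_i\|.$$
The robust PCBF of [1] is
$$h(x):=\min\{\tilde h(\boldsymbol\xi)\mid(\boldsymbol z,\boldsymbol v,\boldsymbol\xi)\text{ is a plan at }x\}, \tag{5}$$
with safe set $\mathcal S:=\{h\le0\}$ and domain $\mathcal D:=\{h\le\alpha_f\gamma_f\}$. Let $J(\boldsymbol z,\boldsymbol v,p_k)$ be a primary objective with parameter $p_k$.

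**Algorithm 1** (Robust PCBF [1]). At each time $k$:

1. Compute optimal slacks $\boldsymbol\xi_k^*$ for (5) at $x_k$.
2. Minimise $J$ over the plans at $x_k$ with slacks $\boldsymbol\xi^*_k$.
3. Apply the input of the resulting plan.

No property of $J$ is used below, so any feasible point may be taken in the second step.

Choose $\mu\in(0,1]$ so small that
$$\mu\xi\le(\Delta_{i+1}-\Delta_i)\mathbf 1\quad\text{whenever }\|\xi\|\le\alpha_f\gamma_f,\ \ 0\le i\le N-2, \tag{6}$$
and define, for $r\ge0$,
$$\sigma(r):=\min_{z\in\mathcal D_f}\big(\mu\,[r-V_f(z)]_++d(z)\big). \tag{7}$$
Under Assumption 4, $\sigma$ is nonnegative and nondecreasing. Moreover, $\sigma(r)>0$ for $r>0$. Indeed, (7) minimises a continuous function over a compact set, and this function equals $\mu r$ on $\mathcal S_f$ and is at least $d(z)>0$ elsewhere.

**Theorem 1.** *Let Assumptions 1–4 hold. Both problems in Algorithm 1 are feasible at every state, $h$ is continuous, and $\mathcal S\subseteq\mathcal X$ and $\mathcal D$ are non-empty and compact. Every closed-loop trajectory of (1) with $x_0\in\mathcal D$ satisfies*
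$$h(x_{k+1})\le h(x_k)-\sigma(h(x_k)), \tag{8}$$
*and $\mathcal S$ is invariant and robustly asymptotically stable within $\mathcal D$.*

*Proof.* We write $h$ as a minimum over a fixed compact set, bound the cost of a shifted plan, and read off stability.

*1) Feasibility and continuity.* The solutions of (4a) are parametrised by $(e,\boldsymbol v)\in\mathcal E\times\mathcal V^N$ through $z_0=x-e$, and (4b) can always be met. The cheapest slack above a vector $a$ costs $\min_{\xi\ge a}\|\xi\|$. This is the distance from $-a$ to the nonnegative orthant, so it is continuous in $a$. The least cost for given $(x,e,\boldsymbol v)$ is therefore continuous in these variables. Hence (5) is attained, and $h$ is continuous by (C). An optimal plan is feasible in the second step of the algorithm.

Every plan satisfies $c_x(x)\le c_{\mathcal E}(z_0)\le\xi_0$. Thus $\mathcal S\subseteq\mathcal X$, and $\mathcal D\subseteq\mathcal X(M\mathbf 1)$ for some $M\ge0$, so both closed sets are compact. Following $\pi$ from any $z_0\in\mathcal S_f$ requires no slack, so $\mathcal S\ne\emptyset$.

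*2) Decrease.* Take any plan at $x$ with cost $r\le\alpha_f\gamma_f$. Let $x^+$ be the successor of $x$ under its input and any $w\in\mathcal W$. Since $V_f(z_N)\le\alpha_f\xi_N$,
$$0\le\sum_{i=0}^{N-1}\|\xi_i\|\le r-V_f(z_N). \tag{9}$$
In particular, $z_N\in\mathcal D_f$. Shift the plan and scale its slacks:
$$\begin{aligned}
\tilde{\boldsymbol z}&=(z_1,\dots,z_N,\ f_\pi(z_N)),\\
\tilde{\boldsymbol v}&=(v_1,\dots,v_{N-1},\ \pi(z_N)),\\
\tilde{\boldsymbol\xi}&=\big((1-\mu)\xi_1,\dots,(1-\mu)\xi_{N-1},\ \nu(z_N),\ [h_f(f_\pi(z_N))]_+\big).
\end{aligned} \tag{10}$$
This is a plan at $x^+$. Condition (4a) holds because $x^+-z_1\in\mathcal E$ by Assumption 2. The last two slacks satisfy (4b) by definition. The others are nonnegative, and (6) gives
$$c_{\mathcal E}(z_{i+1})+\Delta_i\mathbf 1\ \le\ \xi_{i+1}-(\Delta_{i+1}-\Delta_i)\mathbf 1\ \le\ (1-\mu)\xi_{i+1}. \tag{11}$$
By (9), (3) and (7), the cost of the new plan obeys
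$$\begin{aligned}
\tilde h(\tilde{\boldsymbol\xi})&\le(1-\mu)\big(r-V_f(z_N)\big)+V_f(z_N)-d(z_N)\\
&=r-\mu\big(r-V_f(z_N)\big)-d(z_N)\ \le\ r-\sigma(r).
\end{aligned} \tag{12}$$
The plan applied by Algorithm 1 has cost $r=h(x_k)$. By induction, (8) holds for all $k$, and $\mathcal S$ and $\mathcal D$ are invariant.

*3) Asymptotic stability.* Fix $\epsilon>0$. The continuous function $h$ is positive on the compact, possibly empty, set $\{x\in\mathcal D\mid\|x\|_{\mathcal S}\ge\epsilon\}$, so it is at least some $\rho>0$ there. It suffices to show that the nonincreasing sequence $r_k:=h(x_k)$ is below $\rho$ at the required times.

The open set $\{h<\rho\}$ contains a $\delta$-neighbourhood of the compact set $\mathcal S$. Hence $\|x_0\|_{\mathcal S}<\delta$ gives $r_k\le r_0<\rho$ for all $k$.

For arbitrary $x_0\in\mathcal D$, if $r_k\ge\rho$, then each earlier step lowered the sequence by at least $\sigma(\rho)$, so $0<r_k\le\alpha_f\gamma_f-k\sigma(\rho)$. Hence $r_k<\rho$ for all $k\ge K:=\alpha_f\gamma_f/\sigma(\rho)$. ∎

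**Remark 1.** By (C), $\sigma$ is continuous. Thus $h$ is a control barrier function in the sense of [1, Definition 1], with decrease function $\sigma\circ h$. If in addition $d\ge\eta V_f$ on $\mathcal D_f$ for some $\eta>0$, then (7) gives $\sigma(r)\ge\min(\mu,\eta)\,r$, and $h(x_k)$ decays geometrically.

## 5 Stability of the Multiobjective Predictive Control Barrier Function

The multiobjective scheme of [1] solves one problem per time step and bounds its slacks by means of a warmstart. It uses a known terminal law $\pi=\pi_f$, for instance a continuous law with values in $\mathcal V$ that satisfies (2). The *warmstart* of a plan is (10) with the scaled slacks replaced by
$$\tilde\xi_i=[\xi_{i+1}-(\Delta_{i+1}-\Delta_i)\mathbf 1]_+,\qquad 0\le i\le N-2. \tag{13}$$
The formula printed in [1, (10c)] has $\xi_i$ in place of $\xi_{i+1}$, and $c_x$ in place of $c_{\mathcal E}$ in the slack $\nu(z_N)$. We read both as misprints, since the warmstart need not satisfy (4b) otherwise. We also keep the cost $\tilde h$ of Section 4, whose sum is once printed in [1] as ending at $N-2$.

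**Algorithm 2** (Robust multiobjective PCBF [1]). Fix $c_\alpha\in[0,1)$. At each time $k$:

1. Minimise $J$ over the plans at $x_k$ whose cost $r_k$ satisfies
$$r_0\le h(x_0),\qquad r_k\le\tilde r_k+c_\alpha(r_{k-1}-\tilde r_k)\quad(k\ge1). \tag{14}$$
2. Apply the input of the resulting plan.
3. Store its cost $r_k$ and the cost $\tilde r_{k+1}$ of its warmstart.

**Theorem 2.** *Let Assumptions 1–4 hold with $\pi=\pi_f$. Let the slack norm be monotone, meaning that $0\le a\le b$ implies $\|a\|\le\|b\|$, as for every $p$-norm. For each $c_\alpha\in[0,1)$, Algorithm 2 is recursively feasible from every $x_0\in\mathcal D$, and $\mathcal S$ is robustly asymptotically stable within $\mathcal D$.*

*Proof.* An optimal plan for (5) is feasible at time $0$, and (14) forces $r_0=h(x_0)$. Suppose that the plan chosen at time $k$ has cost $r_k\le\alpha_f\gamma_f$. By (11), its warmstart is a plan at $x_{k+1}$ whose slacks are no larger than those in (10). Monotonicity and (12) give
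$$\tilde r_{k+1}\le r_k-\sigma(r_k)\le r_k .$$
The warmstart therefore satisfies (14) at time $k+1$. Any plan that satisfies (14) has
$$h(x_{k+1})\le r_{k+1}\le r_k-(1-c_\alpha)\sigma(r_k).$$
By induction, the algorithm stays feasible and the state stays in $\mathcal D$. Since $r_0=h(x_0)$ and $h(x_k)\le r_k$, Part 3 of the proof of Theorem 1 applies to this sequence $r_k$, with $(1-c_\alpha)\sigma$ in place of $\sigma$. ∎

**Remark 2.** In [1, Theorem 2], only feasibility and convergence are asserted. The additional Lyapunov stability relies on the initialisation $r_0=h(x_0)$. We do not claim that a trajectory which reaches $\mathcal S$ while $r_k>0$ stays in $\mathcal S$ from then on.

## 6 Example: The Role of the Terminal Weight

We show that Assumption 4 cannot be dropped. Let $n=1$, $m=N=2$, $\Delta_1=\gamma_f=1$ and $b\in\{0,\tfrac14\}$. With $\operatorname{sat}$ the projection onto $[-\tfrac12,1]$, take
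$$f(x,u,w)=\operatorname{sat}(u^{(1)})\,x+u^{(2)}+w,\qquad c_x(x)=|x+2|-4-b,\qquad h_f(z)=z^2,$$
$$\mathcal U=\{-\tfrac12,1\}\times[-\tfrac14,\tfrac14],\quad \mathcal W=[-\tfrac14,\tfrac14],\quad \mathcal E=[-1,1],\quad \kappa(e)=(0,-e/4).$$

The error evolves as $e^+=(\operatorname{sat}(v^{(1)})-\tfrac14)e+w$, so it stays in $\mathcal E$. We have $\mathcal V=\{-\tfrac12,1\}\times\{0\}$, so the nominal state either *stays*, $z\mapsto z$, or *flips*, $z\mapsto-z/2$. Furthermore,
$$\mathcal S_f=\{0\}\subseteq[-4-b,\,b]=\overline{\mathcal X}_1(0)\ominus\mathcal E,\qquad\mathcal D_f=[-1,1].$$
Assumptions 1–3 thus hold with $\Delta h_f(z)=\tfrac34z^2$. A terminal law must flip every $z\neq0$, and so
$$d(z)=\tfrac34\alpha_fz^2-[z-b]_+ .$$

Suppose that $d(y)\le0$ for some $y\in(0,\tfrac12]$, which forces $y>b$. Consider the state $x=-1-2y$. A plan at $x$ has $z_0=-2t$ with $t\in[y,y+1]$ and needs no slack at stage $0$. Flipping is the cheapest last move. The least cost for given $t$ is therefore
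$$\alpha_ft^2\ \ \text{if the first move stays},\qquad t-b+\tfrac14\alpha_ft^2\ \ \text{if it flips}.$$
Both expressions increase with $t$, and at $t=y$ the first minus the second equals $d(y)\le0$. Hence $h(x)=\alpha_fy^2$ and $x\in\mathcal D\setminus\mathcal S$. The slacks $\boldsymbol\xi^*=(0,0,y^2)$ are optimal, and uniquely so if $d(y)<0$.

Whatever $J$ is, these slacks force $t=y$ and a first move that stays. Algorithm 1 then applies $u=(1,\tfrac14)$, and the disturbance $w=-\tfrac14$ gives $x^+=x$. The constant trajectory $x_k\equiv x$ never approaches $\mathcal S$. For constant $J$ it is also a run of Algorithm 2, because the warmstart costs $h(x)-d(y)\ge h(x)$, so the same plan keeps satisfying (14).

- **Case $b=\tfrac14$.** Here $\mathcal S_f$ is interior to the tightened constraints. Since $z-\tfrac14\le z^2$ with equality at $z=\tfrac12$, Assumption 4 holds exactly when $\alpha_f>\tfrac43$. Otherwise $d(\tfrac12)\le0$. The stability conclusion of Theorem 1 therefore holds *if and only if* Assumption 4 does. In particular, the strict inequality in that assumption is needed.
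- **Case $b=0$.** Here $\mathcal S_f$ touches the boundary. For every $\alpha_f>0$ we have $d(y)<0$ for small $y>0$, so convergence fails *for every weight*. Assumptions 1–3 do not suffice even if $\alpha_f$ may be taken arbitrarily large.

## 7 Conclusion

Scaling the shifted slacks bounds the next PCBF value by a scalar function of the current one. Under an explicit inequality on the terminal weight, this bound proves robust asymptotic stability for the two-step algorithm of [1] and, with a monotone slack norm, for the multiobjective algorithm. The argument uses neither the nominal PCBF theorem nor continuity of optimisers. The example shows that the terminal inequality can be neither omitted nor made non-strict.
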